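# The Decoy Effect in Optimal Bandit Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an arm gain plays because its competitors have improved? For Gaussian bandits this paper shows that the effect is forced on every strategy that is both minimax optimal and sub-UCB. With $k$ arms and $n$ rounds, improving arms that remain below the second best can multiply the plays of the second best by a factor of order $\min\{k/\log n,\sqrt{n/(k\log n)}\}$. The worst-case regret that must be paid to limit this factor is determined for all $k$ and $n$, with the exact leading constant and an additive error of $O(\sqrt{kn})$. Two weaker forms of monotonicity turn out to be compatible with optimality. The matching strategy can be minimax optimal, asymptotically optimal and sub-UCB while playing better arms more often and never penalising an arm for improving.

**Keywords** Stochastic bandits, regret minimisation, monotone allocation, decoy effect.

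## 1. Introduction

Fix integers $n\ge k\ge2$, both known to the player. In each round $t\in[n]$ a possibly randomised strategy selects an arm $A_t\in[k]$ and receives $X_t=\mu_{A_t}+\eta_t$. The vector $\mu\in\mathbb R^k$ is unknown and the $\eta_t$ are independent standard Gaussians. Let $\mu^*=\max_j\mu_j$ and $\Delta_i=\mu^*-\mu_i$, and let $N_i(\mu)$ be the expected number of plays of arm $i$. The regret is
$$\mathcal R_n(\mu)=\sum_{i=1}^k\Delta_iN_i(\mu).$$

**Three criteria** Write $\mathcal R_n^{\rm WC}$ for the supremum of the regret over instances with all gaps in $[0,1]$. A strategy is *minimax optimal* if $\mathcal R_n^{\rm WC}=O(\sqrt{kn})$. It is *asymptotically optimal* if $\mathcal R_n(\mu)/\log n\to\sum_{i:\Delta_i>0}2/\Delta_i$ for every $\mu$. It is *$M$-sub-UCB* if for every $\mu$,
$$\mathcal R_n(\mu)\le M\,\mathcal U(\mu),\qquad\text{where}\quad\mathcal U(\mu)=\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{\log n}{\Delta_i}\Big),$$
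and *sub-UCB* if this holds for a universal $M$.

Lattimore (2018) met all three criteria with ADA-UCB, which reduces the exploration bonus of an arm when many other arms have been played often. This interaction makes the allocation $N(\mu)$ hard to understand. His analysis would have been shorter had better arms been known to receive more plays, a property he could establish only approximately. It also suggests that mediocre arms may influence the contest between good ones. Is such behaviour an accident of the design, or do the criteria demand it? Three notions make the question precise.

**Order preservation** A strategy is *order preserving* if $\mu_i\ge\mu_j$ implies $N_i(\mu)\ge N_j(\mu)$.

**Responsiveness** A strategy is *responsive* if $N_i(\mu)$ is non-decreasing in $\mu_i$. Without this property, the owner of an arm could attract plays by making it worse.

**The decoy ratio** The *decoy ratio* is the smallest $D\in[1,\infty]$ such that
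$$N_i(\mu)\le D\,N_i(\nu)\qquad\text{whenever $\nu_i=\mu_i$ and $\nu_j\le\mu_j$ for all $j$.}$$
When $D=1$, no arm ever benefits from stronger competition. The name is borrowed from consumer choice, where an inferior option can increase the share of another option (Huber et al., 1982).

**Contributions** Define
$$\kappa=\left(\frac{\log n}{k}+\sqrt{\frac{k\log n}{n}}\right)^{-1}.$$
Let $\mathcal R^*(M,D)$ be the infimum of $\mathcal R_n^{\rm WC}$ over all $M$-sub-UCB strategies with decoy ratio at most $D$. The main result is that there is a universal $M_0$ such that, uniformly over $n\ge k\ge2$, $M\ge M_0$ and $1\le D<\infty$,
$$\mathcal R^*(M,D)=\sqrt{2kn\log_+\!\Big(\frac{\kappa}{MD}\Big)}+O\big(\sqrt{kn}\big).\tag{1}$$
The upper bound is Theorem 1 and the lower bound is Theorem 6. The analysis also gives the following conclusions.

(a) The smallest decoy ratio compatible with the three criteria has order $\max\{1,\kappa\}$. It is unbounded exactly when $\log n\ll k\ll n/\log n$.

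(b) Order preservation and responsiveness are compatible with all three criteria. It appears that no minimax optimal and sub-UCB strategy was previously known to have either property.

(c) Minimax optimality alone produces a decoy effect when the number of arms may change. Adding $k-2$ inferior arms to a two-armed problem can multiply the plays of its worse arm by $\Omega(\sqrt k)$.

**Notation** Let $\log_+x=\max\{0,\log x\}$ and $G=1+\sqrt{2\log(1+n)}$. The letter $C$ denotes a universal constant that may change between appearances, so that $G^2\le C\log n$. The number of plays of arm $i$ in the first $t$ rounds is $T_i(t)$. The argument of $\mathcal U$ is dropped when it is clear.

## 2. The strategy

For $d\ge1$ and $s>0$ define
$$h_d(s)=\min\Big\{ks,\ d\big(s\log n+k\sqrt{s\log n}\big)\Big\},\qquad\phi_d(s)=\sqrt s\left(1+\sqrt{2\log\Big(1+\frac{n}{h_d(s)}\Big)}\right),$$
and let $\phi_d(0)=0$. A *$d$-run* starts with no data and always plays the arm with the largest index. If arm $i$ has been played $s$ times during the run, with average reward $\hat\mu_{i,s}$, then its index is
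$$\gamma_{i,s}=\hat\mu_{i,s}+\frac{\phi_d(s)}{s},\qquad\gamma_{i,0}=\infty .$$
Ties are broken by a uniformly random ordering of the arms, drawn when the run starts.

The strategy RELAY-UCB has parameters $b,D\ge1$.

1. With probability $1/D$ it plays a single $bD$-run for all $n$ rounds.
2. Otherwise it plays a $b$-run, which ends after the first round $t$ for which $t=n$ or
$$\sum_{i=1}^k\phi_b(T_i(t))\ge3\sqrt{kn}.\tag{2}$$
Any remaining rounds are given to a new $bD$-run.

**Relation to other work** Up to the form of the logarithm, replacing $h_d(s)$ by $s$ gives the index of Lai (1987), and replacing it by $ks$ gives MOSS (Audibert and Bubeck, 2009). Measuring difficulty through play counts is the idea behind ADA-UCB, whose confidence level also mixes linear and square-root terms. Other confidence levels that account for many arms appear in Lattimore (2015) and Chan and Hu (2019).

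Responsiveness is the additive analogue of the monotonicity needed for truthful auctions. Babaioff et al. (2015) showed that UCB1 and similar rules yield allocations that are monotone in expectation. They also obtained regret $O(\sqrt{kn\log n})$ under a stronger ex-post requirement, which has recently been treated for adversarial rewards (arXiv:2612.32604). Gore and Kalyanakrishnan (2026) compare an instance with a sub-instance to rule out logarithmic regret for horizon-free local indices. The lower bound below allows knowledge of the horizon and assumes nothing about the form of the strategy.

**Regret bound** The guarantees of the new strategy are as follows.

**Theorem 1** *There is a universal constant $C$ such that the following hold for* RELAY-UCB *with any $b,D\ge1$.*

*(a) It is order preserving and responsive.*

*(b) Its decoy ratio is at most $D$.*

*(c) It is asymptotically optimal, however $b$ and $D$ depend on $n$.*

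*(d) $\mathcal R_n^{\rm WC}\le\sqrt{kn}\,\big(\sqrt{2\log_+(\kappa/(bD))}+C\big)$.*

*(e) It is $Cb$-sub-UCB.*

The choice $b=1$ and $D=\max\{1,\kappa\}$ meets all three criteria. The choice $b=M/C$ proves the upper bound in Eq. (1).

**Intuition for bound and strategy** Suppose that arm 1 leads $k-1$ identical rivals by a large multiple of $\sqrt{k/n}$. A minimax optimal strategy must favour arm 1 after sampling a typical rival at most about $n/k$ times. If one rival is in fact better than arm 1 by $\sqrt{k/n}$, it is overlooked with constant probability. Arm 1 is then second best, yet it receives a constant share of the rounds.

Now move the other rivals far below. The sub-UCB bound limits the share of arm 1 to $O(1/\kappa)$. The rivals were therefore multiplying that share by $\Omega(\kappa)$.

As for the strategy, a $d$-run underestimates the best arm by $x$ with probability $O(h_d(x^{-2})/n)$. The resulting regret has order at most $d(\log(n)/x+k\sqrt{\log n})$, which for $d=1$ is what the sub-UCB bound typically allows. The sum in Eq. (2) is an observable upper estimate of the regret so far. Once it reaches order $\sqrt{kn}$, the instance is hard enough that a less cautious run is affordable. Step 1 serves only to control the decoy ratio.

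## 3. Monotonicity analysis

It is convenient to sample the noise in advance. Each run has its own table of independent standard Gaussians $(\eta_{i,s})_{i\in[k],s\in[n]}$, and the $s$th play of arm $i$ in that run returns $\mu_i+\eta_{i,s}$.

Call a set $F$ of count vectors a *stopping set* if it is invariant under permutations, is closed under increasing any coordinate, and contains every vector with sum at least $n$. A run stopped by $F$ ends as soon as its counts lie in $F$. Its final counts are denoted by $T_1,\dots,T_k$.

A run of fixed length at most $n$ has this form. So does the first run in Step 2, because $\phi_b$ is non-decreasing (Lemma 10 in the appendix). Conditionally on that run, the second run has a fixed length.

**Lemma 2** *Consider a run stopped by a stopping set.*

*(i) With the noise and tie-breaking order fixed, increasing $\mu_i$ cannot decrease $T_i$, and cannot increase $T_j$ for any $j\ne i$.*

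*(ii) If $\mu_i\ge\mu_j$, then $\mathbb E[T_i]\ge\mathbb E[T_j]$.*

The proof uses running minima of the indices, a device familiar from the theory of the Gittins index (Weber, 1992).

**Proof** Give the $s$th play of arm $i$ the label $(i,s)$ and the priority $p_{i,s}=\min_{0\le u<s}\gamma_{i,u}$. List the $kn$ labels by decreasing priority, resolving ties first by the ordering of the arms and then by increasing $s$.

The run follows this list. To see this, suppose that play $(j,r)$ has been made and play $(i,s)$ has not, where $i\ne j$. At some point arm $j$ was chosen with index $p_{j,r}$, and the index of arm $i$ was then at least $p_{i,s}$. Hence $p_{j,r}\ge p_{i,s}$, with equality only if $j$ wins ties against $i$. So $(j,r)$ is listed first.

For a label $v$, let $c(v)$ be the count vector of the labels listed before it. Since $F$ is closed upwards, play $v$ is made if and only if $c(v)\notin F$. Increasing $\mu_i$ weakly raises the priorities of arm $i$ and changes no others. Thus $c(v)$ can only decrease when $v$ belongs to arm $i$, and can only increase otherwise. This proves (i).

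For (ii), exchange the two means by first lowering that of arm $i$ and then raising that of arm $j$. By (i), neither step increases $\mathbb E[T_i]$. By symmetry, its final value is the original value of $\mathbb E[T_j]$. ∎

**Proof** [of Theorem 1(a) and (b)] Order preservation follows by applying Lemma 2(ii) to each run, conditionally on everything before that run.

For responsiveness, fix all noise and internal randomness. Step 1 is covered by Lemma 2(i). In Step 2, let $\tau$ and $T_i$ be the length of the first run and its number of plays of arm $i$. Let $V(t)$ count the plays of arm $i$ in the first $t$ rounds of the second run. The total for arm $i$ is $T_i+V(n-\tau)$.

Use primes for the same quantities after $\mu_i$ is increased. By Lemma 2(i) there is a $u\ge0$ with $T_i'=T_i+u$ and $\tau'\le\tau+u$, and also $V'\ge V$ pointwise. The increments of $V$ lie in $\{0,1\}$, so
$$T_i'+V'(n-\tau')\ge T_i+u+V(n-\tau')\ge T_i+V(n-\tau).$$

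For (b), let $f_i(\mu)$ be the expected number of plays of arm $i$ in the first run of Step 2. Let $g_i(\mu)$ be the same quantity for a $bD$-run of length $n$. Then
$$(1-1/D)f_i+g_i/D\ \le\ N_i\ \le\ (1-1/D)f_i+g_i .$$
By Lemma 2(i), both $f_i$ and $g_i$ are non-increasing in the means of the other arms. If $\nu\le\mu$ and $\nu_i=\mu_i$, then
$$N_i(\mu)\le(1-1/D)f_i(\nu)+g_i(\nu)\le D\,N_i(\nu).\qquad∎$$

## 4. Asymptotic analysis

Fix a $d$-run stopped by a stopping set, and let $\mathcal R=\sum_i\Delta_i\mathbb E[T_i]$ be its regret. Define
$$\xi_j=\max_{1\le s\le n}(\mu_j-\gamma_{j,s})_+\qquad\text{and}\qquad\xi=\min_{j\in[k]}(\Delta_j+\xi_j).$$
In every round the chosen arm has index at least $\mu^*-\xi$. The variables $\xi_j$ are independent, and Lemma 9 in the appendix gives a universal $c_0$ such that for $x>0$,
$$\mathbb P(\xi_j\ge x)\le\delta(x):=\frac{c_0h_d(x^{-2})}{n}\le\frac{c_0k}{nx^2}.\tag{3}$$
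Applying this to an optimal arm and integrating yields
$$n\,\mathbb E[\xi]\le2\sqrt{c_0kn}.\tag{4}$$
The next decomposition is standard and follows the proof of Theorem 3 in Lattimore (2018).

**Lemma 3** *For $\varepsilon\in(0,1/2)$ let $Q_\varepsilon=\sum_i\Delta_i\mathbb E[T_i\mathbb 1\{\xi\ge\varepsilon\Delta_i\}]$. Then*
$$\mathcal R\le Q_\varepsilon+\sum_{i:\Delta_i>0}\left(\Delta_i+\frac{2}{\varepsilon^2\Delta_i}+\frac{G^2}{(1-2\varepsilon)^2\Delta_i}\right).$$

**Proof** Suppose that $\xi<\varepsilon\Delta_i$ and $1\le s<T_i$. Then $\gamma_{i,s}>\mu_i+(1-\varepsilon)\Delta_i$. By Lemma 10, $\phi_d(s)\le G\sqrt s$. Hence either $\hat\mu_{i,s}>\mu_i+\varepsilon\Delta_i$ or $s<G^2/((1-2\varepsilon)\Delta_i)^2$. The expected number of $s$ of the first kind is at most $\sum_{s\ge1}e^{-s\varepsilon^2\Delta_i^2/2}\le2/(\varepsilon\Delta_i)^2$. Add one for the first play, multiply by $\Delta_i$ and sum. ∎

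**Proof** [of Theorem 1(c)] Fix $k$ and $\mu$, and take $n$ with $\log n\ge k$. Then $h_d(s)=ks$ for every $d$, and $\kappa\le1$. By Lemma 10(iii), Eq. (2) never holds. The strategy is therefore a single run, which is a variant of MOSS.

Eq. (3) gives $Q_\varepsilon\le\sum_{i:\Delta_i>0}c_0k/(\varepsilon^2\Delta_i)$. Since $G^2/\log n\to2$, Lemma 3 shows that
$$\limsup_{n\to\infty}\frac{\mathcal R_n(\mu)}{\log n}\le\sum_{i:\Delta_i>0}\frac{2}{(1-2\varepsilon)^2\Delta_i}.$$
Let $\varepsilon\to0$. The matching bound on the limit inferior holds for every strategy whose regret is subpolynomial on all instances (Lai and Robbins, 1985). ∎

## 5. Finite-time analysis

The first lemma justifies reading the sum in Eq. (2) as an estimate of the regret.

**Lemma 4** *Every $d$-run stopped by a stopping set satisfies*
$$\mathcal R\le\mathbb E\Big[\sum_{i:T_i\ge1}\phi_d(T_i-1)\Big]+\sum_{i=1}^k\Delta_i+C\sqrt{kn}.$$

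**Proof** If $T_i\ge2$, then the last play of arm $i$ shows that $\gamma_{i,T_i-1}\ge\mu^*-\xi$. Multiplying by $T_i-1$ gives
$$\Delta_i(T_i-1)\le\phi_d(T_i-1)+\xi(T_i-1)+\sum_{s=1}^{T_i}\eta_{i,s}-\eta_{i,T_i}.$$
This also holds when $T_i=1$. Sum over the arms with $T_i\ge1$ and take expectations.

The terms containing $\xi$ are bounded by Eq. (4). The double sum is the total noise observed up to a bounded stopping time, so its mean is zero. Finally, Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\Big|\sum_{i:T_i\ge1}\eta_{i,T_i}\Big|\le\Big(k\,\mathbb E\Big[\sum_i\sum_{s\le T_i}\eta_{i,s}^2\Big]\Big)^{1/2}\le\sqrt{kn}.\qquad∎$$

**Proof** [of Theorem 1(d)] When all gaps are at most one, $\sum_i\Delta_i\le k\le\sqrt{kn}$. For the first run of Step 2, Eq. (2) was false before the final round. The random sum in Lemma 4 is therefore below $3\sqrt{kn}$, and this run costs at most $C\sqrt{kn}$.

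For a $bD$-run, Lemma 10(iii) bounds the same sum by $\sqrt{kn}\,(\sqrt{2\log_+(\kappa/(bD))}+3)$. Apart from the first run of Step 2, at most one run is played. ∎

Part (e) needs three different bounds on a single run.

**Lemma 5** *Let $m$ be the number of optimal arms. Every $d$-run stopped by a stopping set satisfies*
$$\text{(i) }\ \mathcal R\le C\big(\mathcal U+\sqrt{kn}\big),\qquad\text{(ii) }\ \mathcal R\le C\Big(1+\frac{k}{m\log n}\Big)\mathcal U,\qquad\text{(iii) }\ \mathcal R\le Cd\,\mathcal U .$$

**Proof** Prolonging a run cannot reduce its regret, so assume that it lasts $n$ rounds. Lemma 3 gives $\mathcal R\le C\mathcal U+Q$, where $Q=Q_{1/4}$. Since $Q\le4n\mathbb E[\xi]$, part (i) follows from Eq. (4).

For (ii), let $x_0^2=32c_0k/n$ and consider the contribution to $Q$ of a suboptimal arm $i$.

- If $\Delta_i\le x_0$, then $\mathbb E[T_i]\le n/m$ by Lemma 2(ii). The contribution is at most $n\Delta_i/m\le nx_0^2/(m\Delta_i)$.
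- If $\Delta_i>x_0$, then the event $\xi\ge\Delta_i/4$ requires $\xi_j\ge\Delta_i/4$ for all $m$ optimal arms. By Eq. (3) its probability is at most $(x_0^2/(2\Delta_i^2))^m\le2^{-m}x_0^2/\Delta_i^2$. The contribution is again at most $nx_0^2/(m\Delta_i)$.

Summing over $i$ proves (ii).

If $m\ge k/2$, then (iii) follows from (ii). Otherwise $\mathcal U\ge k\sqrt{\log n}$, because each suboptimal arm contributes at least $2\sqrt{\log n}$ to $\mathcal U$. Let $x_1<x_2<\cdots$ be the numbers $x\in\{2^j:j\in\mathbb Z\}$ for which $(x/2,x]$ contains a gap. Then
$$Q\le\sum_rnx_r\,\mathbb P(\xi>x_r/8).$$
Write $\delta_r=\delta(x_r/16)$. The definition of $h_d$ gives
$$nx_r\delta_r\le c_0d\Big(\frac{256\log n}{x_r}+16k\sqrt{\log n}\Big)\le Cd\,\mathcal U.\tag{5}$$

If $\xi>x_r/8$, then every arm with $\Delta_j\le x_r/16$ has $\xi_j>x_r/16$. There are at least $1+(r-4)_+$ such arms: an optimal arm, and one for each of $x_1,\dots,x_{r-4}$. By independence, the terms with $\delta_r\le1/2$ sum to at most
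$$\sum_rnx_r\delta_r2^{-(r-4)_+}\le Cd\,\mathcal U .$$
If there are terms with $\delta_r>1/2$, let $r^*$ index the last of them. The $x_r$ are distinct powers of two, so these terms sum to at most $2nx_{r^*}\le4nx_{r^*}\delta_{r^*}$. Another application of Eq. (5) completes the proof. ∎

**Proof** [of Theorem 1(e)] By Lemma 5(iii), Step 1 contributes at most $D^{-1}\cdot CbD\,\mathcal U$, and the first run of Step 2 costs at most $Cb\,\mathcal U$. It remains to bound the regret of the second run, given that Step 2 is chosen.

*Case 1* ($m\ge k/G^2$). Lemma 5(ii) bounds this regret by $C(1+G^2/\log n)\,\mathcal U\le C\mathcal U$.

*Case 2* ($m<k/G^2$). Let $T_i$ be the final counts of the first run, and let $E$ be the event that they satisfy Eq. (2). The optimal arms contribute at most $G\sqrt{mn}\le\sqrt{kn}$ to its left-hand side. Hence on $E$,
$$2\sqrt{kn}\le\sum_{i:\Delta_i>0}G\sqrt{T_i}\le\frac12\sum_{i:\Delta_i>0}\Big(\Delta_iT_i+\frac{G^2}{\Delta_i}\Big).$$
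The right-hand side has expectation at most $Cb\,\mathcal U$, so Markov's inequality gives $\mathbb P(E)\sqrt{kn}\le Cb\,\mathcal U$. The second run takes place only on $E$ and uses fresh noise. By Lemma 5(i), its regret is at most $C\,\mathbb P(E)(\mathcal U+\sqrt{kn})\le Cb\,\mathcal U$. ∎

## 6. A lower bound

The next theorem applies to all strategies, including those that randomise or treat the arms asymmetrically.

**Theorem 6** *Let $M,D\ge1$. Every $M$-sub-UCB strategy with decoy ratio at most $D$ satisfies*
$$\mathcal R_n^{\rm WC}\ge\sqrt{kn}\left(\sqrt{2\log_+\Big(\frac{\kappa}{MD}\Big)}-5\right).$$
*In particular, if $\mathcal R_n^{\rm WC}\le A\sqrt{kn}$, then $MD\ge\kappa\,e^{-(A+5)^2/2}$.*

Let $\theta=\sqrt{(k-1)/n}$. For $z>0$ and $j\ge2$ define three instances as follows.

| Instance | Arm $1$ | Arm $j$ | Every other arm |
|---|---|---|---|
| $\mu$ | $z\theta$ | $0$ | $0$ |
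| $\mu^j$ | $z\theta$ | $(z+1)\theta$ | $0$ |
| $\nu^j$ | $z\theta$ | $(z+1)\theta$ | $-\sqrt{\log n}$ |

The last is essentially the instance on which Lattimore (2018, §3) shows that MOSS fails. The first two are compared by a change of measure. Averaging the likelihood ratios before taking expectations preserves the exact leading constant.

**Lemma 7** *For every strategy and every $z>0$,*
$$N_1(\mu)\le\frac{n}{4(k-1)}+e^{(z+3)^2/2}\max_{j\ge2}N_1(\mu^j).$$

**Proof** Let $a=(z+1)\theta$, let $S_j$ be the total reward from arm $j$, and let $S=\sum_{j\ge2}S_j$. The likelihood ratio of the whole interaction under $\mu^j$ relative to $\mu$ is $\Lambda_j=\exp(aS_j-a^2T_j(n)/2)$.

Under $\mu$, the variable $S$ is a sum of martingale differences with $\mathbb E_\mu[S^2]\le n$. By Chebyshev's inequality, the event $H=\{S\ge-2\sqrt{(k-1)n}\}$ fails with probability at most $1/(4(k-1))$. On $H$, the inequality of arithmetic and geometric means and $\sum_jT_j(n)\le n$ give
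$$\frac1{k-1}\sum_{j\ge2}\Lambda_j\ge\exp\Big(\frac{aS-a^2n/2}{k-1}\Big)\ge\exp\Big(-2(z+1)-\frac{(z+1)^2}{2}\Big)\ge e^{-(z+3)^2/2}.$$
Multiply by $T_1(n)\mathbb 1_H$ and take expectations under $\mu$. Since $\mathbb E_\mu[T_1(n)\Lambda_j]=N_1(\mu^j)$,
$$\max_{j\ge2}N_1(\mu^j)\ge e^{-(z+3)^2/2}\Big(N_1(\mu)-\frac{n}{4(k-1)}\Big).\qquad∎$$

**Proof** [of Theorem 6] Let $w=\sqrt{2\log_+(\kappa/(MD))}$. There is nothing to prove unless $w>5$. In that case put $z=w-4$. Because $\log n\ge1/2$,
$$e^{w^2/2}\le\kappa\le\min\big\{2k,\sqrt{2n/k}\big\}.\tag{6}$$
It follows that $w^2\le\log(2n/k)\le n/k$, so $z\theta\le1$ and the gaps of $\mu$ lie in $[0,1]$.

In $\nu^j$, arm 1 has gap $\theta\le1$. The other $k-2$ suboptimal arms have gaps between $\sqrt{\log n}$ and $2+\sqrt{\log n}$. Hence
$$\mathcal U(\nu^j)\le\frac{\log n}{\theta}+5(k-1)\sqrt{\log n}.$$
Now use the decoy ratio, followed by the sub-UCB property:
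$$\frac{N_1(\mu^j)}n\le\frac{DN_1(\nu^j)}n\le\frac{MD\,\mathcal U(\nu^j)}{n\theta}\le MD\left(\frac{\log n}{k-1}+5\sqrt{\frac{k\log n}n}\right)\le\frac{5MD}{\kappa}=5e^{-w^2/2}.$$
Let $p=N_1(\mu)/n$. Lemma 7, Eq. (6) and $w>5$ imply that
$$p+\frac1k\le5e^{1/2-w}+\frac{3}{2k}\le5e^{1/2-w}+3e^{-w^2/2}\le\frac1w .$$
Therefore
$$\mathcal R_n(\mu)=(1-p)\,z\sqrt{(k-1)n}\ge\Big(1-p-\frac1k\Big)(w-4)\sqrt{kn}\ge(w-5)\sqrt{kn}.\qquad∎$$

The arms that change between $\nu^j$ and $\mu^j$ are strictly worse than arm 1 in both instances. So Eq. (1) remains true if the definition of the decoy ratio permits only such changes.

**Decoys without the sub-UCB property** Lemma 7 also constrains strategies that are merely minimax optimal.

**Corollary 8** *Suppose that $\mathcal R_n^{\rm WC}\le A\sqrt{kn}$ and $n\ge9A^2k$, and take $z=3A$. Then there is a $j\ge2$ such that*
$$N_1(\mu^j)\ge\frac n4\,e^{-9(A+1)^2/2}.$$

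**Proof** The gaps of $\mu$ are at most one. With $p=N_1(\mu)/n$ we therefore have $3A(1-p)\sqrt{(k-1)n}\le A\sqrt{kn}$, which gives $p\ge1/2$. Now apply Lemma 7. ∎

Suppose that the strategy also has worst-case regret at most $A\sqrt{2n}$ when there are two arms. If only arms 1 and $j$ of $\mu^j$ are present, it plays arm 1 at most $A\sqrt{2n}/\theta=An\sqrt{2/(k-1)}$ times in expectation. Restoring the $k-2$ inferior arms multiplies this by $\Omega(\sqrt k)$, which is contribution (c).

**The decoy ratio of ADA-UCB** By Theorem 1 of Lattimore (2018), ADA-UCB is minimax optimal. The same theorem bounds its regret by
$$C\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{\log(e+n\Delta_i^2)}{\Delta_i}\Big)$$
when the optimal arm is unique. Hence $N_1(\nu^j)\le Cn\big(\log(k)/k+\sqrt{k\log(n)/n}\big)$. By Corollary 8, its decoy ratio is $\Omega(k/\log k)$ whenever $n\ge Ck^3\log n$. For this strategy the effect persists at arbitrarily long horizons.

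## 7. Discussion

**The failure of MOSS revisited** Eq. (1) depends on $M$ and $D$ only through their product, which a minimax optimal strategy must allow to reach order $\kappa$. When $\kappa\ge1$, a single $\kappa$-run places the whole factor in $M$ and has $D=1$. RELAY-UCB with $b=1$ places it in $D$. Removing the weakness of MOSS while keeping its worst-case guarantee thus creates a decoy effect of the same order, and every intermediate division is possible.

**Other noise models** The upper bounds use only Chernoff's bound, its maximal version and a bound on the variance. They hold unchanged for independent noise drawn from any fixed 1-subgaussian law, as do the monotonicity properties.

**Open questions** RELAY-UCB needs the horizon, and it is unclear whether an anytime strategy can combine the three criteria with exact order preservation and responsiveness. Theorem 1 does not include the finer instance-dependent bound of ADA-UCB, and the compatibility of that bound with both properties is open. Whether ADA-UCB itself is order preserving is also not settled here.

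## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*, 2009.

M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

H. P. Chan and S. Hu. Optimal UCB adjustments for large arm sizes. arXiv:1909.02229, 2019.

A. Gore and S. Kalyanakrishnan. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

J. Huber, J. W. Payne, and C. Puto. Adding asymmetrically dominated alternatives: Violations of regularity and the similarity hypothesis. *Journal of Consumer Research*, 9(1):90–98, 1982.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *The Annals of Statistics*, 15(3):1091–1114, 1987.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

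T. Lattimore. Optimally confident UCB: Improved regret for finite-armed bandits. arXiv:1507.07880, 2015.

T. Lattimore. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 19:1–32, 2018.

*Optimal ex-post monotone allocation in adversarial multi-armed bandits.* arXiv:2612.32604, 2026.

R. Weber. On the Gittins index for multiarmed bandits. *The Annals of Applied Probability*, 2(4):1024–1033, 1992.

## Appendix A. Boundary crossing

The following is a variant of Lemma 12(a) of Lattimore (2018), proved here by the usual peeling argument.

**Lemma 9** *Let $W_s$ be the sum of the first $s$ terms of a sequence of independent standard Gaussians. There is a universal $c_0$ such that for all $x>0$ and $d\ge1$,*
$$\mathbb P\big(\text{exists }s\ge1:W_s\ge\phi_d(s)+xs\big)\le\frac{c_0h_d(x^{-2})}{n}.$$

**Proof** Let $\ell,u\ge1$ and divide $[\ell,2\ell]$ into $\lceil u^2\rceil$ intervals of equal length. Each such interval $[\alpha,\beta]$ satisfies $\alpha/\beta\ge1-u^{-2}$. By the maximal inequality,
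$$\mathbb P\Big(\max_{s\le\beta}W_s\ge u\sqrt\alpha\Big)\le e^{-u^2\alpha/(2\beta)}\le e^{(1-u^2)/2}.$$
A union bound and the inequality $(1+u^2)e^{1-u}\le2$ now give
$$\mathbb P\big(\text{exists }s\in[\ell,2\ell]:W_s\ge u\sqrt s\big)\le2e^{-(u-1)^2/2}.$$

Choose $u=1+\sqrt{2\log(1+n/h_d(2\ell))}+x\sqrt\ell$, so that $\phi_d(s)+xs\ge u\sqrt s$ on $[\ell,2\ell]$. With $y=2\ell x^2$, the probability of a crossing in this range is at most
$$\frac{2h_d(2\ell)}{n}e^{-y/4}\le\frac{2h_d(x^{-2})}{n}\max\{y,\sqrt y\}\,e^{-y/4},$$
where the inequality uses Lemma 10(i). Sum over $\ell=1,2,4,\dots$. The values of $y$ form a geometric sequence with ratio two, along which the sum of $\max\{y,\sqrt y\}e^{-y/4}$ is bounded by a universal constant. ∎

## Appendix B. Technical results

**Lemma 10** *The following hold for every $d\ge1$.*

*(i) $h_d(s)/\sqrt s$ is non-decreasing and $h_d(s)/s$ is non-increasing.*

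*(ii) $\phi_d$ is non-decreasing, and $\phi_d(s)\le G\sqrt s$ for all integers $s\ge0$.*

*(iii) If $t_1,\dots,t_k\ge0$ and $\sum_it_i\le n$, then $\sum_i\phi_d(t_i)<\sqrt{kn}\,\big(\sqrt{2\log_+(\kappa/d)}+3\big)$.*

**Proof** Both functions in the minimum that defines $h_d$ have the properties in (i), so $h_d$ does too.

For (ii), abbreviate $h=h_d(s)$ and write $s\log(1+n/h)=(s/h)\cdot h\log(1+n/h)$. Both factors are non-decreasing in $s$. The bound by $G\sqrt s$ holds because $h_d(s)\ge1$ for $s\ge1$.

For (iii), let $L=\log_+(\kappa/d)$. Substitution shows that $n/h_d(n/k)=e^L$. By (i),
$$\log\Big(1+\frac n{h_d(s)}\Big)\le L+\log2+\log_+\Big(\frac{n}{ks}\Big).$$
Since $s\log_+(n/(ks))\le n/(ek)$, Cauchy–Schwarz gives
$$\sum_i\phi_d(t_i)\le\sqrt{kn}+\sqrt{2kn\,(L+\log2+1/e)}<\sqrt{kn}\,\big(\sqrt{2L}+3\big).\qquad∎$$
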